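# Sharp Dimension and Penalty Thresholds for Bayesian Risk Minimization via Exponentially Tilted Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Yang proved that, for a smooth loss and a fixed parameter dimension $d$, their penalized exponentially tilted empirical likelihood (PETEL) posterior is within total variation distance $O(\sqrt{\log n/n})$ of a normal law with the sandwich covariance. We determine how this approximation depends on $d$ and on the penalty $\alpha_n$. For smooth, possibly non-convex losses and $d=O(\sqrt n)$, the error is $O_P(d/\sqrt n+\alpha_n\sqrt d/n)$ once $\alpha_n$ exceeds an explicit threshold. As $d\to\infty$, a matching lower bound holds for every sufficiently smooth problem satisfying a nondegeneracy condition, which is automatic for single-index losses. In this regime the Bernstein–von Mises theorem therefore holds if and only if $d^2/n\to0$ and $\alpha_n\sqrt d/n\to0$. The threshold for $\alpha_n$ is sharp in the worst case, including its leading constant. Credible ellipsoids and intervals are calibrated when $d^2/n\to0$, whereas intervals can have arbitrarily small coverage when $d\asymp\sqrt n$.

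***Keywords—*** Bernstein–von Mises theorem; Risk minimization; Exponentially tilted empirical likelihood; Growing dimension; Frequentist coverage

## 1 Introduction

We study Bayesian inference on the minimizer $\theta^*\in\mathbb R^d$ of a risk $\mathcal R(\theta)=\mathbb E\,\ell(X,\theta)$ when no likelihood is specified. The exponentially tilted empirical likelihood (ETEL) of Schennach (2005) turns a moment condition into a posterior with the correct asymptotic covariance (Chib et al., 2018). Applied to the condition $\nabla\mathcal R(\theta)=0$, however, it cannot distinguish $\theta^*$ from other stationary points. Tang and Yang (2021) solved this problem by multiplying the ETEL by $\exp(-\alpha_n\mathcal R_n)$, where $\mathcal R_n$ is the empirical risk. Their main result, Theorem 2, assumes bounded derivatives and $\log n\lesssim\alpha_n\lesssim\sqrt{n\log n}$. It bounds the total variation distance between the resulting PETEL posterior and its normal limit by $C\sqrt{\log n/n}$. All constants depend on $d$ in an unspecified way. The theorem thus does not say how many parameters the method can handle, or how the penalty should scale with their number.

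Related work has moved in several directions. Tang et al. (2023) extend PETEL to Riemannian submanifolds, with bounds that track the local geometry. Chib et al. (2022) and Chang et al. (2024) let the number of moment conditions grow. Belloni and Chernozhukov (2009) and Li and Jiang (2016) give sufficient conditions for normality in growing dimension of quasi-posteriors built from quadratic moment criteria. Shen and Xu (2026) allow dimensions close to $n^{2/3}$, but their result concerns the empirical likelihood ratio at the true parameter only. To our knowledge, neither the critical dimension nor the exact dimension-dependent rate has been found for an ETEL posterior, with or without the penalty.

More is known for ordinary posteriors. The importance of $d^2/n$ goes back to Portnoy (1988). Kasprzak et al. (2022) and Katsevich (2023b) obtain errors of order $d/\sqrt n$ from the log-Sobolev inequality (see also Dehaene, 2019), and Katsevich (2023a) proves lower bounds for the Laplace approximation. We borrow the log-Sobolev step from these papers. It requires dimension-free derivative bounds and control of the tails. These are the difficult points for ETEL, which is not a product of independent terms, need not be log-concave, and depends on $\theta$ through an implicit Lagrange multiplier.

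In this article we supply these estimates and show that the PETEL approximation error has exact order
$$\frac d{\sqrt n}+\frac{\alpha_n\sqrt d}{n}.$$
The upper bound (Theorem 1) needs three derivatives, as in Tang and Yang (2021), and allows them to be unbounded. It yields dimension-explicit coverage bounds (Corollary 1). The lower bound (Theorem 2) applies to each nondegenerate problem and not merely to a worst case. Theorem 3 shows that the smallest penalty we allow cannot be reduced in general, and that calibration itself can fail at $d\asymp\sqrt n$.

Section 2 defines the posterior, Section 3 states the results, and Section 4 discusses their limits. Appendix A verifies the assumptions in examples. Appendices B and C prove the main results and the technical lemmas.

## 2 Background and Problem Formulation

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, with empirical measure $\mathcal P_n$. Put $\mathcal R_n(\theta)=\mathcal P_n\ell(\cdot,\theta)$, and let $\hat\theta$ minimize $\mathcal R_n$ over $\Theta\subset\mathbb R^d$. The dimension, the loss, the law of $X$ and the prior density $\pi$ may all depend on $n$.

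### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor. The Frobenius norm and inner product are $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$. The closed ball is $B_r(\theta)$, and $W_2$ is the quadratic Wasserstein distance. Let $g=\nabla_\theta\ell$, $G=\nabla^2_\theta\ell$, and
$$H=\mathbb E\,G(X,\theta^*),\qquad \Delta=\mathbb E\,g(X,\theta^*)g(X,\theta^*)^T,\qquad J=H\Delta^{-1}H,\qquad V=J^{-1}.$$
Thus $V$ is the sandwich covariance.

A single constant $K\ge1$ appears in all assumptions. The positive constants $c,C,n_0$ may change from line to line. They depend only on $K$ and on the fixed numbers $\varepsilon,\beta$ below, never on $d$ or $n$.

### 2.2 Bayesian PETEL posterior

Let $(p_i(\theta))_{i\le n}$ minimize $\sum_ip_i\log(np_i)$ over probability vectors satisfying $\sum_ip_i\,g(X_i,\theta)=0$. Set $p_i(\theta)=0$ if there is no such vector. Whenever $\lambda\mapsto\mathcal P_ne^{\lambda^Tg(\cdot,\theta)}$ has a minimizer $\lambda(\theta)$, duality gives $p_i(\theta)\propto e^{\lambda(\theta)^Tg(X_i,\theta)}$. The PETEL posterior is
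$$\pi_{\rm PE}(\theta\mid X_{1:n})\propto\pi(\theta)\,e^{-\alpha_n\mathcal R_n(\theta)}\prod_{i=1}^np_i(\theta),\qquad\theta\in\Theta .$$
The case $\alpha_n=0$ is the Bayesian ETEL posterior. Our object of study is
$$\mathrm{TV}_n=d_{\rm TV}\big(\pi_{\rm PE}(\cdot\mid X_{1:n}),\,N(\hat\theta,n^{-1}V)\big).$$
Throughout the paper we assume
$$n\ge n_0,\qquad 1\le d\le K\sqrt n,\qquad 0\le\alpha_n\le n. \tag{1}$$

## 3 Theoretical Results and their Consequences

### 3.1 Analysis of the Bayesian PETEL posterior in growing dimension

The smoothness order $m$ below equals $3$ unless stated otherwise.

**Assumption A.1**: $\Theta$ is compact and convex, and $B_{1/K}(\theta^*)\subset\Theta\subset B_K(\theta^*)$. The loss is integrable and is $m$ times differentiable in $\theta$ on a neighborhood of $\Theta$. For $1\le k\le m$ and all unit vectors $u_1,\dots,u_k$, the variable
$$Z_k=Z_k(X;u_1,\dots,u_k)=\sup_{\theta\in\Theta}\big|\nabla^k_\theta\ell(X,\theta)[u_1,\dots,u_k]\big|$$
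satisfies $\mathbb E\exp(Z_k^{2/k}/K^2)\le2$.

**Assumption A.2**: $H\succcurlyeq I/K$, $\Delta\succcurlyeq I/K$, and $\mathcal R(\theta)-\mathcal R(\theta^*)\ge\|\theta-\theta^*\|^2/K$ on $\Theta$.

**Assumption A.3**: $\pi(\theta^*)\ge n^{-Kd}$, and $|\log\pi(\theta)-\log\pi(\theta^*)|\le K\sqrt d\,\|\theta-\theta^*\|$ on $B_{1/K}(\theta^*)$.

Assumption A.1 lets a $k$-th directional derivative behave like a product of $k$ sub-Gaussian variables. Assumption A.2 permits any number of other stationary points. For fixed $d$ and convex $\Theta$, all three assumptions follow from those of Theorem 2 of Tang and Yang (2021), whose proof takes $\Theta$ to be a ball.

The penalty is needed only on the set of spurious near-stationary points. Define this set, its risk gap, and a measure of prior complexity by
$$\mathcal S=\Big\{\theta\in\Theta:\|\nabla\mathcal R(\theta)\|<\frac{\|\theta-\theta^*\|}{2K}\Big\},\qquad\kappa=\inf_{\theta\in\mathcal S}\{\mathcal R(\theta)-\mathcal R(\theta^*)\},\qquad D_n=\log\frac{n^{d/2}}{\pi(\theta^*)}.$$
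The proofs show that $\kappa\ge c$ and $D_n\asymp d\log n$. Fix $\varepsilon\in(0,1)$ and put
$$\tau_n=\exp\{D_n-(1-\varepsilon)\kappa\alpha_n\},$$
with $\tau_n=0$ if $\mathcal S$ is empty.

**Theorem 1.** *Under Assumptions A.1–A.3, for every $x\in[1,2\log n]$, with probability at least $1-2e^{-x}$,*
$$\mathrm{TV}_n\le C\left(\sqrt{\frac{d(d+x)}n}+\frac{\alpha_n\sqrt d}n\right)+\tau_n .$$

For fixed $d$, the choices $x=\log(2n)$ and $C\log n\le\alpha_n\lesssim\sqrt{n\log n}$ recover the bound of Tang and Yang. For growing $d$, normality holds whenever $d=o(\sqrt n)$ and $Cd\log n\le\alpha_n=o(n/\sqrt d)$. The choice $\alpha_n=\sqrt{nd}$ requires no knowledge of $\kappa$ and always gives $\mathrm{TV}_n=O_P(d/\sqrt n)$. When $\mathcal S$ is empty, the theorem also covers the unpenalized ETEL posterior.

For coverage we strengthen the prior condition slightly.

**Assumption A.3'**: A.3 holds, and $\log\pi$ is $K\sqrt d$-Lipschitz on $B_{1/K}(\theta^*)$.

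Fix $\beta\in(0,1)$. Let $\hat\theta_B$ and $\hat\Sigma_B$ be the posterior mean and covariance, and let $q_\beta$ be the upper $\beta$-quantile of $\chi^2_d$. Define the credible ellipsoid
$$\mathcal E_n=\{\theta:(\theta-\hat\theta_B)^T\hat\Sigma_B^{-1}(\theta-\hat\theta_B)\le q_\beta\}.$$
Let $I_n(v)$ be the equal-tailed $1-\beta$ credible interval for $v^T\theta$.

**Corollary 1.** *Under Assumptions A.1, A.2 and A.3', if $\tau_n\le n^{-2}$, then for every unit vector $v$,*
$$\big|\mathbb P(\theta^*\in\mathcal E_n)-(1-\beta)\big|+\big|\mathbb P(v^T\theta^*\in I_n(v))-(1-\beta)\big|\le C\left(\frac{d+\log n}{\sqrt n}+\frac{\alpha_n\sqrt d}n\right).$$

Corollary 1 of Tang and Yang (2021) gives the rate $(\log n)^{3/2}/\sqrt n$ for fixed $d$.

### 3.2 A matching lower bound

Put $\Gamma=H\Delta^{-1}$. With $g$ and $G$ evaluated at $(X,\theta^*)$, define
$$W=\Gamma G+G\Gamma^T-\Gamma gg^T\Gamma^T .$$

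**Assumption A.4**: A.1 holds with $m=4$, and $\mathbb E\|W\|\ge d/K$.

The last term of $W$ has expected norm of order $d$, so the second condition only excludes a cancellation. It holds automatically if $G$ has bounded rank or bounded norm (Appendix A).

**Theorem 2.** *Under Assumptions A.2, A.3' and A.4, with probability at least $1-C/d$,*
$$\mathrm{TV}_n\ge c\min\left\{1,\ \frac d{\sqrt n}+\frac{\alpha_n\sqrt d}n\right\}.$$

Combining this with Theorem 1, for $x=\min(d,2\log n)$ and small $\varepsilon$, gives the exact rate.

**Corollary 2.** *Let the assumptions of Theorem 2 hold and let $d\to\infty$. Suppose that $\mathcal S$ is empty, or that $\alpha_n\ge(1+\delta)D_n/\kappa$ for some fixed $\delta>0$. Then, with probability tending to one,*
$$\mathrm{TV}_n\asymp\min\left\{1,\ \frac d{\sqrt n}+\frac{\alpha_n\sqrt d}n\right\}.$$
*In particular, within the range (1), $\mathrm{TV}_n\to0$ in probability if and only if $d^2/n\to0$ and $\alpha_n\sqrt d/n\to0$.*

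### 3.3 Sharpness of the penalty threshold and failure of calibration

Two questions remain. One is whether a penalty below $D_n/\kappa$ would always suffice. The other is whether credible intervals stay valid at $d\asymp\sqrt n$ even though $\mathrm{TV}_n$ does not vanish. Both answers are negative.

**Theorem 3.**

1. *Let $d=o(\sqrt n)$. There is a sequence of problems satisfying A.1, A.2 and A.3' for all large $K$, with $\kappa=1-(20K)^{-5/4}$ and $D_n\sim\frac d2\log(n/d)$, that has the following property. For $\alpha_n=tD_n$ with fixed $t\ge0$, $\mathrm{TV}_n$ tends in probability to $0$ if $t>1$ and to $1$ if $t<1$.*

2. *Let $d/\sqrt n\to c_0>0$, $\alpha_n\le n/\sqrt d$ and $\delta\in(0,1/2)$. There is a sequence of problems satisfying A.1, A.2 and A.3', with $\mathcal S$ empty, for which the equal-tailed $1-2\delta$ credible interval for $\theta_1$ has coverage at most $\delta$ for all large $n$.*

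## 4 Discussion

For smooth losses, the PETEL posterior is normal and calibrated under the condition $d^2/n\to0$ familiar from likelihood-based inference. Its penalty should lie between $D_n/\kappa$ and $o(n/\sqrt d)$, and neither end can be improved in general. In particular, a penalty of order $\sqrt n$ can fail once $d\log n\gg\sqrt n$.

Our results do not cover non-smooth losses or derivatives with heavier tails than A.1 allows. We also make no claim for $d\gg\sqrt n$. There the exponents $\lambda^Tg(X_i,\theta)$ need not be uniformly bounded at distance $\sqrt{d/n}$ from $\hat\theta$, and a different argument would be required.

# Appendix

## A Applications of the Theoretical Results

### A.1 Example: single-index losses

Let $\ell=\varrho(Y,\tilde X^T\theta)$, where $\tilde X$ has bounded sub-Gaussian norm and the derivatives of $\varrho(y,\cdot)$ of orders one to four are uniformly bounded. This covers the logistic, smoothed hinge, pseudo-Huber and Cauchy losses. By the AM–GM inequality, $Z_k^{2/k}\le C\sum_j(\tilde X^Tu_j)^2$, which gives the moment condition in A.1.

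The nondegeneracy condition in A.4 then follows from A.2, after enlarging $K$. Indeed, $\mathbb EW=J\succcurlyeq cI$. If $G$ has rank at most $r$, as it does here with $r=1$, then $W$ has rank at most $2r+1$. Hence
$$\mathbb E\|W\|\ge\frac{\operatorname{tr}J}{2r+1}\ge cd .$$
If instead $\|G\|\le K$, as in mean estimation, then $\mathbb E\|W\|\ge\max(\operatorname{tr}J-C,\|J\|)\ge cd$.

### A.2 Example: learning a sigmoid unit

Let $S$ be the logistic function, $\tilde X\sim N(0,I_d)$, and $Y\mid\tilde X\sim\mathrm{Bernoulli}(S(\tilde X^T\theta^*))$ with $\|\theta^*\|\le1$. Take the non-convex loss $(Y-S(\tilde X^T\theta))^2$ and the uniform prior on $B_2(0)$. Writing $S'_*=S'(\tilde X^T\theta^*)$, we have
$$H=2\,\mathbb E\,(S_*')^2\tilde X\tilde X^T,\qquad\Delta=4\,\mathbb E\,(S_*')^3\tilde X\tilde X^T,\qquad\mathcal R(\theta)-\mathcal R(\theta^*)=\mathbb E\{S(\tilde X^T\theta)-S(\tilde X^T\theta^*)\}^2.$$
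For a large absolute constant $t$, the event $\{|\tilde X^T\theta|\vee|\tilde X^T\theta^*|\le t\}$ carries at least half of $\mathbb E(\tilde X^Tu)^2$ for every $u$, by the Cauchy–Schwarz inequality. Since $S'\ge c$ on $[-t,t]$, A.2 follows. All our assumptions therefore hold with $K$ independent of $d$.

## B Proof of Main Results

We use four known results.

**(F1)** (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1.) If $q\in\{2,3,4\}$ and $\mathbb E\exp(c|Y|^{2/q})\le2$, then with probability at least $1-2e^{-t}$,
$$|\mathcal P_nY-\mathbb EY|\le C\big(\sqrt{t/n}+t^{q/2}/n\big).$$

**(F2)** (Bakry et al., 2014; Otto and Villani, 2000.) Let $\nu\propto e^{-U}$ on $\mathbb R^d$ with $\nabla^2U\succcurlyeq cI$, and let $\phi$ be locally Lipschitz. The Poincaré inequality gives $\mathrm{Var}_\nu\phi\le C\,\mathbb E_\nu\|\nabla\phi\|^2$. If $\mu\propto e^\phi\nu$ is a probability measure, the log-Sobolev, Talagrand and Pinsker inequalities give
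$$d_{\rm TV}(\mu,\nu)+W_2(\mu,\nu)\le C(\mathbb E_\mu\|\nabla\phi\|^2)^{1/2}.$$

**(F3)** (Brascamp and Lieb, 1976, and the Cramér–Rao inequality.) If $0\prec A_1\preccurlyeq\nabla^2U\preccurlyeq A_2$ on $\mathbb R^d$ and $\nu\propto e^{-U}$, then $A_2^{-1}\preccurlyeq\mathrm{Cov}_\nu\preccurlyeq A_1^{-1}$.

**(F4)** (Zhilova, 2022, Theorem 2.1.) Let $Y_i\in\mathbb R^d$ be i.i.d., centered and isotropic, with $\sup_{\|u\|=1}\mathbb E(u^TY_1)^4\le C$. Then the law of $n^{-1/2}\sum_iY_i$ and $N(0,I)$ differ by at most $C(d/\sqrt n+d^2/n)$ on every Euclidean ball.

### B.1 Proof of Theorem 1

Put $b=\sqrt{d+\log n}$, so that $b^2\le C\sqrt n$ by (1). Let
$$Q(\theta)=-\frac1n\sum_i\log(np_i(\theta))\in[0,\infty].$$
Let $\xi$ be the sum of the operator norms of $\mathcal P_n-\mathbb E$ applied to the five tensors $g$, $G$, $\nabla^3\ell$, $g\otimes g$ and $g\otimes G$, all evaluated at $\theta^*$. At $\hat\theta$, define
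$$\hat H=\mathcal P_nG,\qquad\hat\Delta=\mathcal P_ngg^T,\qquad\hat J=\hat H\hat\Delta^{-1}\hat H,\qquad\hat J_\alpha=\hat J+\frac{\alpha_n}n\hat H .$$
We use four lemmas, which are proved in Appendix C.

**Lemma 1.** *For $1\le x\le3\log n$, $\mathbb P(\xi>C\sqrt{(d+x)/n})\le e^{-x}$. There are a constant $\rho\in(0,1/K]$ and an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-n^{-2}$ on which the following hold.*

*(a) For $k\le m$ and all unit arguments, $\mathcal P_nZ_k^{4/k}\le C$ and $\max_iZ_k(X_i)\le Cb^k$.*

*(b) $\xi\le Cb/\sqrt n$, and $\mathcal P_ngg^T\succcurlyeq I/(2K)$ on $B_\rho(\theta^*)$.*

*(c) $\nabla\mathcal R_n(\hat\theta)=0$, and*
$$\|\hat\theta-\theta^*\|+\|\hat H-H\|+\|\hat\Delta-\Delta\|+\|\hat J-J\|\le C\xi,\qquad\|\hat\theta-\theta^*+H^{-1}\nabla\mathcal R_n(\theta^*)\|\le C\xi^2.$$

*(d) $\mathcal S\cap B_\rho(\theta^*)=\emptyset$. On $\Theta\setminus\mathcal S$, $\|\nabla\mathcal R_n(\theta)\|\ge c\|\theta-\hat\theta\|$. On $\mathcal S$, $\mathcal R_n(\theta)-\mathcal R_n(\hat\theta)\ge(1-\varepsilon/2)\kappa$.*

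The remaining lemmas hold on $\mathcal G$.

**Lemma 2.** *For all $\theta\in\Theta$, $Q(\theta)\ge c\min\{\|\nabla\mathcal R_n(\theta)\|^2,\ \|\nabla\mathcal R_n(\theta)\|/b\}$.*

Write $\theta_h=\hat\theta+h/\sqrt n$ and
$$f(h)=nQ(\theta_h)+\alpha_n\{\mathcal R_n(\theta_h)-\mathcal R_n(\hat\theta)\}-\tfrac12h^T\hat J_\alpha h .$$

**Lemma 3.** *Fix $M\ge1$ and let $n\ge n_0(M)$. On $\{\|h\|\le2Mb\}$, $f$ is finite and twice differentiable, with $f(0)=0$, $\nabla f(0)=0$ and*
$$\|\nabla^2f(h)\|\le C_M\|h\|/\sqrt n .$$
*If $m=4$, then also $\|\nabla f(h)-\nabla f(-h)\|\le C_M\|h\|^3/n$.*

We extend the local posterior to all of $\mathbb R^d$. Let $A=\{\|h\|\le Mb\}$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$, and put
$$\tilde f(h)=\chi\Big(\frac{\|h\|}{Mb}\Big)f(h),\qquad U(h)=\tfrac12h^T\hat J_\alpha h+\tilde f(h).$$
The gradient and Hessian of the cutoff have norms at most $C/b$ and $C/b^2$. Lemma 3 therefore gives, on $\mathbb R^d$,
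$$\|\nabla\tilde f(h)\|\le C_M\|h\|^2/\sqrt n,\qquad\|\nabla^2\tilde f(h)\|\le C_Mb/\sqrt n. \tag{2}$$
For $n\ge n_0(M)$ it follows that $cI\preccurlyeq\nabla^2U\preccurlyeq CI$, with $c,C$ independent of $M$.

Let $h^\circ$ be the projection of $h$ onto $A$, and put $w(h)=\log\{\pi(\theta_{h^\circ})/\pi(\theta^*)\}$. By A.3,
$$|w(h)|\le C\sqrt d\,\big(\|h^\circ\|/\sqrt n+\xi\big)\le C_M. \tag{3}$$
Let $\Pi$ be the posterior law of $h=\sqrt n(\theta-\hat\theta)$, and define
$$\nu\propto e^{-U},\qquad\mu\propto e^{w-U},\qquad\gamma=N(0,V).$$

**Lemma 4.** *For a sufficiently large constant $M$,*
$$\Pi(A^c)\le n^{-4}+\tau_n,\qquad\mu(A^c)\le n^{-4},\qquad\gamma(A^c)\le n^{-4}.$$
*Under each of $\nu,\mu,\gamma$, we have $\mathbb E\|h\|^p\le Cd^{p/2}$ for $1\le p\le6$.*

Fix such an $M$, large enough that also $\sqrt n(\theta^*-\hat\theta)\in A$ on $\mathcal G$. The laws $\Pi$ and $\mu$ agree conditionally on $A$, so
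$$d_{\rm TV}(\Pi,\mu)\le\max\{\Pi(A^c),\mu(A^c)\}\le n^{-4}+\tau_n .$$
By (3),
$$d_{\rm TV}(\mu,\nu)\le\frac{\mathbb E_\nu|e^w-1|}{\mathbb E_\nu e^w}\le C\,\mathbb E_\nu|w|\le C\Big(\frac d{\sqrt n}+\sqrt d\,\xi\Big).$$
By (2) and Lemma 1(c), $\|\nabla U(h)-Jh\|\le C\|h\|^2/\sqrt n+C(\xi+\alpha_n/n)\|h\|$. Applying (F2) with base measure $\gamma$ gives
$$d_{\rm TV}(\nu,\gamma)+W_2(\nu,\gamma)\le C\Big(\frac d{\sqrt n}+\sqrt d\,\xi+\frac{\alpha_n\sqrt d}n\Big). \tag{4}$$
Now $\mathrm{TV}_n=d_{\rm TV}(\Pi,\gamma)$. Adding the three bounds and using the tail bound for $\xi$ proves the theorem, since $n^{-2}\le e^{-x}$. ∎

### B.2 Proof of Corollary 1

Put $\eta=b^2/\sqrt n+\alpha_n\sqrt d/n$. We may assume that $\eta$ is small, and we work on $\mathcal G$.

**Step 1: posterior moments.** Under a maximal coupling, draws from $\Pi$ and $\mu$ differ with probability at most $2n^{-2}$. We have $\|h\|\le2K\sqrt n$ under $\Pi$, and $\mathbb E_\mu\|h\|^4\le Cd^2$. The Cauchy–Schwarz inequality thus gives $W_2^2(\Pi,\mu)\le Cd/n$. By A.3', $w$ is $K\sqrt{d/n}$-Lipschitz, so (F2) gives $W_2^2(\mu,\nu)\le Cd/n$. Hence
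$$W_2(\Pi,\nu)\le C\sqrt{d/n}. \tag{5}$$
By (2) and (F2), $W_2(\nu,N(0,\hat J_\alpha^{-1}))\le Cd/\sqrt n$. By (2) and (F3), $\|\mathrm{Cov}_\nu-\hat J_\alpha^{-1}\|\le Cb/\sqrt n$. The mean, and the standard deviation in any unit direction, are $1$-Lipschitz with respect to $W_2$. Therefore
$$\sqrt n\|\hat\theta_B-\hat\theta\|\le\frac{Cd}{\sqrt n},\qquad\|n\hat\Sigma_B-V\|\le C\Big(\frac b{\sqrt n}+\frac{\alpha_n}n\Big)\le\frac{C\eta}{\sqrt d}.$$

**Step 2: ellipsoids.** Put $S_n=\sqrt n\,\Delta^{-1/2}\nabla\mathcal R_n(\theta^*)$. By Step 1 and Lemma 1(c),
$$\|\hat\Sigma_B^{-1/2}(\theta^*-\hat\theta_B)\|=\{1+O(\eta/\sqrt d)\}\{\|S_n\|+O(\eta)\}.$$
Since $q_\beta\le Cd$, on $\mathcal G$ the event $\{\theta^*\in\mathcal E_n\}$ lies between the events $\{\|S_n\|\le\sqrt{q_\beta}\mp C\eta\}$. The claim follows from (F4), because the $\chi_d$ density is bounded uniformly in $d$.

**Step 3: intervals.** Put $T_n=\sqrt n\,v^TH^{-1}\nabla\mathcal R_n(\theta^*)/(v^TVv)^{1/2}$. On $\mathcal G$, Section B.1 gives $\mathrm{TV}_n\le C\eta$. With Lemma 1(c), the posterior probability of $\{v^T\theta\le v^T\theta^*\}$ is therefore $\Phi(T_n)+O(\eta)$, where $\Phi$ is the standard normal distribution function. By the Berry–Esseen theorem, $\Phi(T_n)$ is within Kolmogorov distance $C/\sqrt n$ of the uniform law. This proves the claim. ∎

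### B.3 Proof of Theorem 2

**Step 1: removing the odd terms.** We show that, on $\mathcal G$,
$$\mathrm{TV}_n\ge c\min\{1,\|\hat J_\alpha-J\|_{\rm F}\}-C\sqrt{d/n}. \tag{6}$$
On $A$ we have $d\Pi/d\gamma=e^\phi$, where for some number $a$,
$$\phi(h)=a-\tfrac12h^T(\hat J_\alpha-J)h-\tilde f(h)+w(h).$$
Use $|e^y-1|\ge\frac12\min(|y|,1)$, Lemma 4 and the symmetry of $\gamma$ to obtain
$$\mathrm{TV}_n\ge\tfrac14\mathbb E_\gamma\min(|\phi|,1)-n^{-4}\ge\tfrac18\mathbb E_\gamma\min\{|\phi(h)+\phi(-h)|,1\}-n^{-4}.$$

Let $r(h)=w(h)+w(-h)-\tilde f(h)-\tilde f(-h)$. The cutoff is even, so A.3' and the last part of Lemma 3 give $\|\nabla r(h)\|\le C(\sqrt{d/n}+\|h\|^3/n)$. By the Poincaré inequality and (1),
$$\mathrm{Var}_\gamma\,r\le C(d/n+d^3/n^2)\le Cd/n .$$
Thus $\phi(h)+\phi(-h)$ is within $C\sqrt{d/n}$ in $L^1(\gamma)$ of a polynomial $P(h)=a'-h^T(\hat J_\alpha-J)h$.

Whatever the value of $a'$, we have $\mathbb E_\gamma P^2\ge\mathrm{Var}_\gamma P\ge c\|\hat J_\alpha-J\|_{\rm F}^2$. Gaussian hypercontractivity gives $\mathbb E_\gamma P^4\le81(\mathbb E_\gamma P^2)^2$. By the Paley–Zygmund inequality, $\gamma(P^2\ge\mathbb E_\gamma P^2/4)\ge1/144$. This proves (6).

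**Step 2: linearizing $\hat J$.** By Lemma 1(a) and Hölder's inequality, the maps $\theta\mapsto\mathcal P_nG$ and $\theta\mapsto\mathcal P_ngg^T$ have second derivatives bounded by $C$. Put $e=\hat\theta-\theta^*$. With all functions evaluated at $\theta^*$ and remainders in operator norm,
$$\hat H=\mathcal P_nG+(\mathbb E\nabla^3\ell)[e]+O(\xi^2),\qquad\hat\Delta=\mathcal P_ngg^T+\mathbb E_X(Geg^T+ge^TG)+O(\xi^2).$$
Here $\mathbb E_X$ treats $e$ as fixed. The differential of $(H,\Delta)\mapsto H\Delta^{-1}H$ is $\Gamma\,dH+dH\,\Gamma^T-\Gamma\,d\Delta\,\Gamma^T$. Substituting $e=-H^{-1}\mathcal P_ng+O(\xi^2)$ gives
$$\hat J-J=\bar Y+O(\xi^2),\qquad\bar Y=\mathcal P_nY,\qquad Y=W-J+\mathcal L(g).$$
Here $\mathcal L$ is a nonrandom linear map from vectors to matrices with $\|\mathcal L(u)\|\le C\|u\|$, and $\mathbb EY=0$. Since $\sqrt d\,\xi^2\le C\sqrt{d/n}$ on $\mathcal G$,
$$\Big\|\hat J_\alpha-J-\bar Y-\frac{\alpha_n}nH\Big\|_{\rm F}\le C\sqrt{\frac dn}+C\xi\,\frac{\alpha_n\sqrt d}n. \tag{7}$$

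**Step 3: the size of $\bar Y$.** The theorem is vacuous for bounded $d$, so assume that $d$ exceeds a large constant. By A.4 and $\mathbb E\|g\|\le C\sqrt d$,
$$\sigma:=(\mathbb E\|Y\|_{\rm F}^2)^{1/2}\ge\mathbb E\|Y\|\ge d/K-C\sqrt d\ge cd .$$
By A.1, $\mathbb E(u^TYv)^4\le C$ for all unit $u,v$. Hence $\mathbb E\|Y\|_{\rm F}^4\le Cd^4$. Applying the same bound to the singular value decomposition of a fixed matrix $D$ gives
$$\mathbb E\langle Y,D\rangle^2\le Cd\|D\|_{\rm F}^2 .$$
In particular, $\mathbb E\langle Y_1,Y_2\rangle^2\le Cd^3$ for independent copies $Y_1,Y_2$. It follows that
$$\mathbb E\|\bar Y\|_{\rm F}^2=\frac{\sigma^2}n,\qquad\mathrm{Var}\|\bar Y\|_{\rm F}^2\le C\Big(\frac{d^4}{n^3}+\frac{d^3}{n^2}\Big),\qquad\mathbb E\langle\bar Y,H\rangle^2\le\frac{Cd}n\|H\|_{\rm F}^2 .$$

By Chebyshev's inequality, with probability at least $1-C/d$,
$$\|\bar Y\|_{\rm F}\ge\frac{\sigma}{\sqrt{2n}},\qquad|\langle\bar Y,H\rangle|\le\frac{\sigma\|H\|_{\rm F}}{2\sqrt{2n}}\le\tfrac12\|\bar Y\|_{\rm F}\|H\|_{\rm F}.$$
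On this event the sampling error and the penalty term cannot cancel:
$$\Big\|\bar Y+\frac{\alpha_n}nH\Big\|_{\rm F}^2\ge\frac12\|\bar Y\|_{\rm F}^2+\frac{\alpha_n^2}{2n^2}\|H\|_{\rm F}^2\ge c\Big(\frac d{\sqrt n}+\frac{\alpha_n\sqrt d}n\Big)^2 .$$
For large $d$ and $n$, the error terms in (6) and (7) are absorbed, and the theorem follows. ∎

### B.4 Proof of Theorem 3

In both parts $X$ is uniform on $\{-1,1\}^d$, $\theta^*=0$, and $\bar X$ is the sample mean.

**Part 1.** Take the uniform prior on $\Theta=B_2(0)$ and the loss
$$\ell(x,\theta)=1-(1-\|\theta\|^2)_+^5-x^T\theta .$$
Then $H=10I$, $\Delta=I$ and $\mathcal R(\theta)\ge\|\theta\|^2/4$, and the assumptions hold for all large $K$. Since $\nabla\mathcal R(\theta)=10(1-\|\theta\|^2)_+^4\theta$, we get $\kappa=1-(20K)^{-5/4}$. Also $D_n=\frac d2\log(n/d)+O(d)$, so $D_n/d\to\infty$.

If $t>1$, choose $K$ and $\varepsilon$ such that $(1-\varepsilon)\kappa t>1$. Theorem 1 then gives $\mathrm{TV}_n\to0$.

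Suppose $t<1$. The law $\Pi$ has unnormalized density
$$\omega(h)=\frac{\pi(\theta_h)}{\pi(\theta^*)}\exp\big[-nQ(\theta_h)-\alpha_n\{\mathcal R_n(\theta_h)-\mathcal R_n(\hat\theta)\}\big], \tag{8}$$
which equals $e^{w-U}$ on $A$. Hence $\int_A\omega\le e^{Cd}$ on $\mathcal G$.

The shell $\{1\le\|\theta\|\le2\}$ has prior mass at least $1/2$. On it, $g(X_i,\theta)=-X_i=g(X_i,\theta^*)$, so
$$nQ(\theta)=nQ(\theta^*)\le U\big(\sqrt n(\theta^*-\hat\theta)\big)\le Cn\xi^2=O_P(d).$$
Moreover, $\mathcal R_n(\theta)-\mathcal R_n(\hat\theta)\le1+4\|\bar X\|=1+o_P(1)$. The shell thus contributes at least $\exp\{(1-t-o_P(1))D_n\}$ to $\int\omega$. Therefore $\Pi(A)\to0$ in probability, while $\gamma(A)\to1$.

**Part 2.** The construction adapts the sum-of-squares example of Stein (1959). Write $\theta=(\theta_1,\theta_{-1})$. For a constant $a>0$, put
$$\Psi(\theta)=(\theta_1-a\|\theta_{-1}\|^2,\ \theta_{-1}),\qquad\ell(x,\theta)=\tfrac12\|\Psi(\theta)-x\|^2 .$$
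Let $\Theta=B_{1+a}(0)$, and let the prior be uniform on $\Psi^{-1}(B_1(0))\subset\Theta$. On $\Theta$, the derivatives of $\Psi$ and the matrix $(D\Psi)^{-1}$ are bounded in terms of $a$ alone, and $\|\Psi(\theta)\|\ge c_a\|\theta\|$. Also $H=\Delta=I$. Hence, for large $K$, the assumptions hold and $\mathcal S$ is empty.

We have $g=D\Psi^T(\Psi-x)$ and $\det D\Psi=1$. The posterior of $\psi=\Psi(\theta)$ is therefore exactly the PETEL posterior for the loss $\frac12\|\psi-x\|^2$ with the uniform prior on $B_1(0)$. That problem does not involve $a$, and its set $\mathcal S$ is empty. Apply (4) and (5) to it. On its event $\mathcal G$, the posterior variable $h=\sqrt n(\psi-\bar X)$ can be coupled with $\zeta\sim N(0,I)$ so that $\mathbb E\|h-\zeta\|^2\le C_0$, where $C_0\ge1$ is independent of $a$.

By Anderson's inequality, $\|\sqrt n\bar X_{-1}+\zeta_{-1}\|^2\ge d/2$ with probability $1-o(1)$, uniformly in the data. Hence $n\|\psi_{-1}\|^2\ge d/4$ with posterior probability $1-o(1)$. In that case, for large $n$,
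$$\sqrt n\,\theta_1=\sqrt n\bar X_1+h_1+a\sqrt n\|\psi_{-1}\|^2\ge\sqrt n\bar X_1+h_1+ac_0/5 .$$
The event $\mathcal G\cap\{|\sqrt n\bar X_1|\le ac_0/10\}$ has probability at least $1-100(ac_0)^{-2}-n^{-2}$. On it, since the posterior second moment of $h_1$ is at most $4C_0$, the posterior probability of $\{\theta_1\le0\}$ is at most $400C_0(ac_0)^{-2}+o(1)$. For large $a$, the posterior $\delta$-quantile of $\theta_1$ therefore exceeds $\theta_1^*=0$ with probability at least $1-\delta$. ∎

## C Proof of Technical Details

### C.1 Proof of Lemma 1

Suppose a function of $k\le4$ vectors is a seminorm in each argument. Its supremum over unit vectors is then at most twice its maximum over a $1/8$-net of the sphere, and the net can be taken to have at most $17^d$ points. This applies to the absolute value of a multilinear form, to $(\mathcal P_nZ_k^{4/k})^{k/4}$ and to $\max_iZ_k(X_i)$.

We use (F1) and a union bound over the net, with $t=C(d+x)\le C\sqrt n$.

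- Evaluated at unit vectors, the five tensors defining $\xi$ satisfy (F1) with $q=3$, by A.1 and the AM–GM inequality. Since $t^{3/2}/n\le C\sqrt{t/n}$, the tail bound for $\xi$ follows.
- The variable $Z_k^{4/k}$ satisfies (F1) with $q=4$. Since $t^2/n\le C$, the first bound in (a) follows.
- The second bound in (a) follows from A.1, Markov's inequality and a further union bound over $i$.

Take $x=3\log n$. By (a) and Hölder's inequality, $\mathcal R_n$, $\nabla\mathcal R_n$, $\nabla^2\mathcal R_n$ and $\mathcal P_ngg^T$ are $C$-Lipschitz on $\Theta$, and the last three are bounded by $C$. The same holds for their expectations. Apply (F1) with $q=2$ and $t=Cd\log n$ on an $n^{-1}$-net of $\Theta$ and a net of directions. With probability at least $1-n^{-3}$,
$$\sup_{\theta\in\Theta}\Big\{\big|(\mathcal R_n-\mathcal R)(\theta)-(\mathcal R_n-\mathcal R)(\theta^*)\big|+\|\nabla\mathcal R_n(\theta)-\nabla\mathcal R(\theta)\|\Big\}\le C\sqrt{\frac{d\log n}n}. \tag{9}$$
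The right side tends to zero by (1). Let $\mathcal G$ be the intersection of these events.

By the Lipschitz bounds, we can choose $\rho$ so that $\nabla^2\mathcal R$, $\nabla^2\mathcal R_n$ and $\mathcal P_ngg^T$ are all $\succcurlyeq I/(2K)$ on $B_\rho(\theta^*)$. This proves (b). It also shows that $\mathcal S\cap B_\rho(\theta^*)=\emptyset$, whence $\kappa\ge\rho^2/K$.

By A.2 and (9), $\hat\theta\in B_{\rho/2}(\theta^*)$. So $\hat\theta$ is stationary, and strong convexity gives $\|\hat\theta-\theta^*\|\le2K\|\nabla\mathcal R_n(\theta^*)\|\le2K\xi$. The rest of (c) follows from the Lipschitz bounds and a Taylor expansion of $\nabla\mathcal R_n$ at $\theta^*$.

The gradient bound in (d) follows from strong convexity inside $B_\rho(\theta^*)$, and from (9) and the definition of $\mathcal S$ outside it. The last claim follows from (9), $\kappa\ge\rho^2/K$ and $\mathcal R_n(\hat\theta)\le\mathcal R_n(\theta^*)$. ∎

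### C.2 Proof of Lemma 2

We use the dual form of empirical likelihood (Owen, 1990). Assume that all $p_i(\theta)>0$, since otherwise $Q(\theta)=\infty$. Write $g_i=g(X_i,\theta)$ and $\bar g=\nabla\mathcal R_n(\theta)$.

If $\|u\|\le c/b$, then $|u^Tg_i|\le1/2$ for all $i$, by Lemma 1(a). Jensen's inequality gives
$$\frac1n\sum_i\log\{np_i(1+u^Tg_i)\}\le\log\sum_ip_i(1+u^Tg_i)=0 .$$
Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain $Q(\theta)\ge u^T\bar g-C\|u\|^2$. Take $u$ in the direction of $\bar g$, with $\|u\|=c\min(\|\bar g\|,1/b)$ and $c$ small. ∎

### C.3 Proof of Lemma 3

Throughout, $\|\theta-\hat\theta\|\le2Mb/\sqrt n$ and $\bar g=\nabla\mathcal R_n(\theta)$. Thus $\|\bar g\|\le C\|\theta-\hat\theta\|$, and $\theta\in B_\rho(\theta^*)$ for $n\ge n_0(M)$.

**Step 1: the multiplier.** By the inequality $e^z\ge1+z+z^2/2+z^3/6$ and Lemma 1(a),(b),
$$\mathcal P_ne^{\lambda^Tg}-1\ge-\|\lambda\|\|\bar g\|+\|\lambda\|^2/(4K)-C\|\lambda\|^3 .$$
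If $\bar g\ne0$, the right side is positive on the sphere $\|\lambda\|=8K\|\bar g\|$ for large $n$. The left side is strictly convex and vanishes at $0$. It therefore has a unique minimizer $\lambda=\lambda(\theta)$, with $\|\lambda\|\le8K\|\bar g\|$. If $\bar g=0$, the minimizer is $0$. Since $b^2\le C\sqrt n$,
$$\|\lambda\|\le C\|\theta-\hat\theta\|\le C_M/b. \tag{10}$$
In particular, $z=\lambda^Tg$ satisfies $|z|\le C_M$ at every observation.

Define
$$a=\mathcal P_ne^z,\qquad S=\mathcal P_ne^zgg^T,\qquad T=\mathcal P_ne^zG,\qquad N=\mathcal P_ne^zg\lambda^TG,\qquad\bar G=\mathcal P_nG .$$
Both $1/a$ and $\|S^{-1}\|$ are at most $C_M$. Applying the implicit function theorem to $\mathcal P_ne^zg=0$ gives
$$\Lambda:=D\lambda=-S^{-1}(T+N).$$
Differentiating $Q=\log a-\lambda^T\bar g$ then gives
$$\nabla Q=F\lambda-\Lambda^T\bar g,\qquad F:=T/a-\bar G. \tag{11}$$
At $\hat\theta$ we have $Q=0$, $\lambda=\bar g=0$, $F=0$ and $-\Lambda^T\bar G=\hat J$.

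**Step 2: dimension-free derivative bounds.** Call a *monomial* any product, with or without a prefactor $e^z$, of factors $\nabla^k\ell(X,\theta)[u_1,\dots,u_k]$ with $k\le m$. In each factor, at most one argument is $\lambda$. The other arguments, called *free*, do not depend on $X$ and have norm at most $C_M$. The *weight* of a monomial is its total number of free arguments.

A factor with $j$ free arguments is bounded at each observation by $C_MZ_k^{j/k}$, for suitable unit arguments of $Z_k$. This is clear if $j=k$. If $j=k-1$, it follows from $\|\lambda\|Z_k^{1/k}\le C_M$, which holds by (10) and Lemma 1(a). Hölder's inequality and Lemma 1(a) now show that
$$\text{every monomial of weight at most }4\text{ has }\mathcal P_n\text{-average bounded by }C_M. \tag{12}$$

The scalar $a$, and the bilinear forms of $S,T,N,\bar G$ at unit vectors, are averages of monomials of weight at most $2$. Hence $\|\Lambda\|\le C_M$.

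Let a prime denote differentiation in a unit direction $v$. Then $\lambda'=\Lambda v$ is an admissible free argument. Differentiation acts on a monomial in one of four ways:

- it multiplies $e^z$ by $\nabla\ell[\lambda']+\nabla^2\ell[\lambda,v]$;
- it appends the argument $v$ to a factor;
- it replaces an argument $\lambda$ by $\lambda'$;
- it replaces an argument $\lambda'$ by $\lambda''$.

Each operation raises the weight by at most one, and the last occurs only at the second differentiation. By (12), the first derivatives of $a,S,T,N,\bar G$ are bounded by $C_M$. So are those of $\Lambda$ and $F$, and in particular $\|\lambda''\|\le C_M$.

If $m=4$, a second differentiation in the direction $v$ produces monomials of weight at most $4$. Hence $\Lambda''$, $F''$ and $\bar G''$ are also bounded by $C_M$.

**Step 3: conclusion.** Differentiating (11) gives
$$\nabla^2Q\,v=F'\lambda+F\Lambda v-(\Lambda')^T\bar g-\Lambda^T\bar Gv .$$
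The first three terms have norm at most $C_M\|\theta-\hat\theta\|$, and the last differs from $\hat Jv$ by at most the same amount. Also $\|\bar G-\hat H\|\le C\|\theta-\hat\theta\|$. Since $\nabla^2f=(\nabla^2Q-\hat J)+(\alpha_n/n)(\bar G-\hat H)$, the Hessian bound follows.

Now let $m=4$, and regard all quantities as functions of $t$ along the line $\hat\theta+tv$. By (11),
$$\nabla Q+\frac{\alpha_n}n\bar g=t\,y(t),\qquad y(t)=F(t)\int_0^1\Lambda(st)v\,ds+\Big(\frac{\alpha_n}nI-\Lambda(t)^T\Big)\int_0^1\bar G(st)v\,ds .$$
Here $y(0)=\hat J_\alpha v$, and $y'$ is $C_M$-Lipschitz by Step 2. For $h=\sqrt n\,tv$ we conclude that
$$\|\nabla f(h)-\nabla f(-h)\|=\sqrt n\,|t|\,\|y(t)+y(-t)-2y(0)\|\le C_M\sqrt n\,|t|^3=C_M\|h\|^3/n .\qquad∎$$

### C.4 Proof of Lemma 4

In this proof, $c$ and $C$ do not depend on $M$. We have $c\|h\|^2\le U(h)\le C\|h\|^2$. By (3), $|w|\le C$ on the cube $[-1,1]^d\subset A$. The integrals of $e^{-U}$ and $e^{w-U}$ over this cube are therefore at least $e^{-Cd}$.

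It follows that each of $\nu,\mu,\gamma$ gives $\{\|h\|>t\}$ mass at most $C_Me^{Cd-ct^2}$. This proves the moment bounds once $M$ is fixed. For large $M$ and $n\ge n_0(M)$, it also proves the bounds on $\mu(A^c)$ and $\gamma(A^c)$.

Next we bound $D_n$. By A.3,
$$1\ge\int_{B_{1/K}(\theta^*)}\pi\ge\pi(\theta^*)\,e^{-\sqrt d}\,\Big(\frac2{K\sqrt d}\Big)^d .$$
Hence $D_n\ge\frac d2\log(n/d)-Cd$. Together with (1) and A.3, this gives
$$\tfrac15d\log n\le D_n\le(K+\tfrac12)\,d\log n. \tag{13}$$

The unnormalized density $\omega$ in (8) has total mass at least $e^{-Cd}$. We split $A^c$ into three regions.

**Region 1: $\|h\|>Mb$ and $\theta_h\in B_\rho(\theta^*)$.** Lemmas 1(d) and 2, with $\sqrt n/b\ge cb$, give
$$nQ(\theta_h)\ge c\min\{\|h\|^2,\sqrt n\|h\|/b\}\ge cb\|h\| .$$
By A.3, the prior ratio is at most $\exp(C+K\sqrt{d/n}\,\|h\|)$. Hence $\omega(h)\le Ce^{-2c_1b\|h\|}$ for some constant $c_1>0$. Moreover,
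$$\int_{\mathbb R^d}e^{-c_1b\|h\|}\,dh=\frac{d!\,\mathrm{vol}(B_1(0))}{(c_1b)^d}\le\Big(\frac{C\sqrt d}b\Big)^d\le e^{Cd}.$$
The posterior mass of this region is thus at most $e^{Cd-c_1Mb^2}$, which is below $n^{-4}/2$ for large $M$.

**Region 2: $\theta_h\notin B_\rho(\theta^*)\cup\mathcal S$.** Here $\|\nabla\mathcal R_n\|\ge c$, so $nQ\ge cn/b\ge cn^{3/4}$. Since $\int\pi(\theta_h)/\pi(\theta^*)\,dh=e^{D_n}$, the posterior mass is at most $\exp(D_n+Cd-cn^{3/4})$. By (1) and (13), this is below $n^{-4}/2$.

**Region 3: $\theta_h\in\mathcal S$.** By $Q\ge0$ and Lemma 1(d), the posterior mass is at most
$$\exp\{D_n+Cd-(1-\varepsilon/2)\kappa\alpha_n\}.$$
If $\tau_n\ge1$, there is nothing to prove. Otherwise $\kappa\alpha_n\ge D_n$, and (13) gives $Cd\le\varepsilon\kappa\alpha_n/2$ for large $n$. The mass is then at most $\tau_n$.

Adding the three bounds gives $\Pi(A^c)\le n^{-4}+\tau_n$. ∎
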